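\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\SE}{{\mathscr E}}
\newcommand{\SF}{{\mathscr F}}
\newcommand{\SK}{{\mathscr K}}
\newcommand{\SM}{{\mathscr M}}
\newcommand{\SC}{{\mathscr C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Continuous-time filtering in compact Lie groups and manifolds: when does the Fr\'echet mean of the posterior solve a stochastic differential equation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When does the Fr\'echet mean of the posterior solve an SDE?}
\institute{}
\maketitle

\begin{abstract}
An elliptic diffusion on a compact connected manifold is observed in white noise, through an injective sensor that satisfies a saturation condition. Attitude estimation from two vectors, with isotropic signal noise, is an example. For any continuous loss vanishing exactly on the diagonal, we prove an almost sure dichotomy. If no expected loss has a non-global local minimum, the optimal estimator is unique and continuous at all positive times. Otherwise every continuous estimator exceeds the optimal posterior risk by a fixed amount at arbitrarily late times. The Riemannian Fr\'echet mean falls in the second case for every metric, and it is not a semimartingale. For invariant losses on compact homogeneous spaces, the first case yields a global stochastic differential equation. Among left-invariant losses on $SO(3)$, this happens exactly for those of Wahba's type.
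\keywords{Filtering \and Lie groups \and Fr\'echet mean \and Semimartingales \and Wahba's problem}
\end{abstract}

\section{Introduction}\label{S0}

The Kalman--Bucy filter \cite{KB} produces the estimator of least variance as the solution of a differential equation driven by the measurements. Filters on Lie groups, whether built on invariance \cite{BB} or on concentrated Gaussian laws \cite{Bo}, keep the equation and give up exact optimality. Arnaudon, B\'en\'efice and Giremus \cite{ABG} instead take the Fr\'echet mean itself as the estimate. They derive its equation in the prediction step, for a diffusion stopped on leaving a regular geodesic ball. As further goals they name the mean of the posterior law, and the extension to homogeneous spaces and Riemannian manifolds.

We decide whether this programme can be completed without stopping the signal. We work with an elliptic signal on a compact manifold, observed continuously through a sensor satisfying Condition~(H) below. For the Riemannian Fr\'echet mean the answer is negative, whatever the metric and however small the noise: no stochastic differential equation (SDE) describes it for all time, even if jumps are allowed. For other losses the answer can be positive, and we give a necessary and sufficient condition for the optimal estimator to be continuous. Among left-invariant losses on $SO(3)$, it singles out Wahba's loss \cite{Wa}.

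Means are unique for small supports \cite{Ke} and for almost all empirical measures \cite{AM}. The closest dynamical result is that of Arnaudon and Li \cite{AL}: the barycenter of a measure with small support, transported by a stochastic flow, is a semimartingale. A posterior law has full support, so this does not apply. In the other direction, Huckemann and Lytchak \cite{HL} show that on a compact Riemannian manifold the Fr\'echet mean has no continuous selection on any open set of measures. Such topological obstructions do not settle our question, because a random curve of measures may avoid the exceptional set. For Wahba's loss we show that it does.

Section~\ref{S1} collects the prerequisites and Section~\ref{S2} states the results. The three main proofs occupy Sections~\ref{S3}--\ref{S5}. Section~\ref{S6} checks Condition~(H) on examples, and Section~\ref{S7} concludes.

\section{Prerequisites: Fr\'echet means and the nonlinear filter}\label{S1}

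Let $M$ be a compact connected smooth manifold without boundary, of dimension $n\ge1$. Measures are finite and carry the weak topology. We write $\mu(f)=\int f\,d\mu$.

\begin{definition}
A \emph{loss} is a continuous function $\ell:M\times M\to[0,\infty)$ that vanishes exactly on the diagonal. For a signed measure $\mu$ put
\[
F_\mu(x)=\int\ell(x,z)\,\mu(dz).
\]
For a nonzero positive measure $\mu$, the set of minimizers of $F_\mu$ is denoted by $\SE(\mu)$. The loss \emph{has a trap} if, for some such $\mu$, the function $F_\mu$ has a local minimizer outside $\SE(\mu)$.
\end{definition}

When $\ell=\rho^2$ for a Riemannian distance $\rho$, the points of $\SE(\mu)$ are the Fr\'echet means. For chordal losses, absence of traps is a form of Banchoff's two-piece property \cite{Ba}; it also appears as Assumption~2 in \cite{SS}.

\begin{lemma}\label{L1}
(a) If $\ell$ has a trap, there are a positive measure $\mu_0$ and an atom $x_1$ of $\mu_0$ such that $x_1$ is an isolated point of $\SE(\mu_0)$ and $\SE(\mu_0)\ne\{x_1\}$.

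(b) If $\ell$ has no trap, all sublevel sets of $F_\mu$ are connected for every positive $\mu$.
\end{lemma}

\begin{proof}
(a) Let $x_1\notin\SE(\mu)$ minimize $F_\mu$ on an open set $U$. Take $\mu_0=\mu+a\delta_{x_1}$, where $a=\max_{x\notin U}(F_\mu(x_1)-F_\mu(x))/\ell(x,x_1)>0$.

(b) Suppose that $\{F_\mu\le c\}$ splits into nonempty disjoint compact sets $K,K'$, with $K$ containing a global minimizer $x$. Take a compact neighbourhood $U$ of $K'$ disjoint from $K$. For small $\eps>0$, the minimum of $F_{\mu+\eps\delta_x}$ over $U$ is attained in the interior of $U$, while the only global minimizer is $x$. This is a trap. \qed
\end{proof}

The signal $X_t$ is a diffusion on $M$ with an arbitrary initial law $\nu$ and a smooth, time-independent, elliptic generator $L$. On a compact Lie group this includes the equation of \cite{ABG},
\begin{equation}\label{E1}
\circ dX_t=X_t\Big(b(X_t)\,dt+\sum_i\sigma_i\circ dW^i_t\Big),
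\end{equation}
whenever the $\sigma_i$ span the Lie algebra. The observation is
\[
Y_t=\int_0^th(X_s)\,ds+B_t,
\]
where $h:M\to\RR^d$ is smooth and $B$ is an independent Brownian motion. The posterior $\pi_t$ is the law of $X_t$ given $(Y_s)_{s\le t}$. Put
\[
\Gamma(\varphi,\psi)=L(\varphi\psi)-\varphi L\psi-\psi L\varphi,\qquad A=L-\tfrac12|h|^2 .
\]

\begin{definition}
\emph{Condition (H)} holds if $h$ is injective, the functions $1,h_1,\dots,h_d$ are linearly independent, and their span $E$ contains functions $\zeta_1,\dots,\zeta_k$ such that:
\begin{itemize}
\item $\sum_j\Gamma(\zeta_j,\zeta_j)\in E$;
\item the smallest vector space $V\supset E$ stable under all the operators $\Gamma(\zeta_j,\cdot)$ is dense in $C(M)$.
\end{itemize}
\end{definition}

The condition depends neither on the drift nor on the overall size of either noise. For every $L$ there are sensors satisfying it (Section~\ref{S6}).

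We use the pathwise form of the filter \cite{BC,Pa}. A \emph{path} is a continuous $\RR^d$-valued function $y$ with $y_0=0$. Measures are identified with their densities for a fixed smooth volume. Define
\begin{equation}\label{E2}
p_t=p_t^y=e^{y_t\cdot h}q_t,\qquad \partial_tq_t=e^{-y_t\cdot h}A^*(e^{y_t\cdot h}q_t),\qquad q_0=\nu .
\end{equation}
The following facts are standard consequences of the Kallianpur--Striebel formula and parabolic regularity.
\begin{itemize}
\item[(F1)] We have $\pi_t=p^Y_t/p^Y_t(1)$. The law of $Y$ on $[0,T]$ has density $p_T^y(1)>0$ with respect to Wiener measure. Given the observations up to time $s$, the model restarts from the initial law $\pi_s$.
\item[(F2)] The measure $p_t^y$ is continuous in $(\nu,y,t)$. For $t>0$ the function $q_t$ is positive, and it is $C^1$ in $t$ with values in $C^\infty(M)$. The bounds are uniform on compact sets of paths and of positive times.
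\item[(F3)] With $Z^y_t>0$ the pathwise likelihood, every smooth path $u$ gives
\[
p_t^{y+u}(f)=\EE\Big[f(X_t)Z_t^y\exp\int_0^t\dot u_r\cdot h(X_r)\,dr\Big].
\]
\end{itemize}
By (F3), $p^y_t$ is smooth in total variation along smooth directions, with derivative
\begin{equation}\label{E3}
\partial_up_t(f)=\int_0^t\dot u_r\cdot p_r(hv_r)\,dr .
\end{equation}
Here $v_r=e^{-y_r\cdot h}w_r$ is given by the backward equation $\partial_rw_r=-e^{y_r\cdot h}A(e^{-y_r\cdot h}w_r)$ with $v_t=f$. For $r<t$, the function $w_r$ is also $C^1$ in $r$ with values in $C^\infty(M)$.

\section{Following the Fr\'echet mean of the posterior law}\label{S2}

\begin{theorem}\label{T1}
Assume (H) and let $\ell$ be a loss.
\begin{itemize}
\item[(a)] If $\ell$ has no trap, then almost surely $\SE(\pi_t)$ is a single point $\SE_t$ for all $t>0$, and $t\mapsto\SE_t$ is continuous on $(0,\infty)$.
\item[(b)] If $\ell$ has a trap, there is a constant $\eta>0$ such that, almost surely, every continuous curve $\hat x:[0,\infty)\to M$ satisfies
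\[
\limsup_{t\to\infty}\big(F_{\pi_t}(\hat x_t)-\min F_{\pi_t}\big)\ge\eta .
\]
\end{itemize}
\end{theorem}

In (b) the curve may depend on all the observations, including future ones. One could still hope for an SDE with jumps. The next theorem excludes this for the usual families of losses. An \emph{optimal selection} is a function $t\mapsto\hat x_t\in\SE(\pi_t)$.

\begin{theorem}\label{T2}
Assume (H). Let $\ell$ be a loss with a trap, of one of the following types:
\begin{itemize}
\item[(i)] $\ell=\omega(\rho)$, with $\rho$ a Riemannian distance and $\omega$ Lipschitz and strictly increasing;
\item[(ii)] $\ell$ is invariant under a smooth transitive action of a compact Lie group;
\item[(iii)] the functions $\ell(x,\cdot)$ span a finite-dimensional space, as for extrinsic means.
\end{itemize}
Then, almost surely, there are arbitrarily large times at which no optimal selection has a right limit.

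For every Riemannian metric on $M$, the loss $\rho^2$ has a trap. The conclusion therefore always holds for the Fr\'echet mean.
\end{theorem}

A right-continuous curve that is optimal on a dense set of times is optimal at all times. Hence, under (H), no semimartingale is a Fr\'echet mean of $\pi_t$ for almost every $t$. The metric need not be related to $L$.

\begin{theorem}\label{T3}
Assume (H), and let the loss $\ell$ be invariant under a smooth transitive action of a compact Lie group. Some optimal selection is a semimartingale on every interval $[\delta,\infty)$, $\delta>0$, if and only if $\ell$ has no trap.

In that case $\ell$ is smooth. Almost surely $H_t=\pi_t[\Hess_1\ell(\SE_t,\cdot)]$ is positive definite for all $t>0$, and on $(0,\infty)$
\begin{equation}\label{E4}
\circ d\SE_t=-H_t^{-1}\pi_t\big[A\,d_1\ell(\SE_t,\cdot)\big]\,dt-\sum_{i=1}^dH_t^{-1}\pi_t\big[h_i\,d_1\ell(\SE_t,\cdot)\big]\circ dY^i_t .
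\end{equation}
Here $d_1$ and $\Hess_1$ act on the first variable of $\ell$, and $A$ on the second.
\end{theorem}

Equation~\eqref{E4} is the counterpart, with observations and without stopping, of the McKean--Vlasov equation in Theorem~1 of \cite{ABG}. As there, its coefficients depend on the whole law.

Theorems~\ref{T1}--\ref{T3} are proved in Sections~\ref{S3}--\ref{S5}. We first apply them to rotation matrices.

\begin{theorem}\label{T4}
Let $M=SO(3)$, assume (H), and let $\ell$ be a left-invariant loss. A continuous optimal selection on $(0,\infty)$ exists almost surely if and only if
\begin{equation}\label{E5}
\ell(R,S)=\tr\big(W(I-S^TR)\big),
\end{equation}
with $W$ symmetric and $(\tr W)I-W$ positive definite. In that case put $C_t=\int SW\,\pi_t(dS)$ and $K_t=\SE_t^TC_t$. Then $\circ d\SE_t=\SE_t\circ d\Omega_t$, where the antisymmetric increment $\circ d\Omega_t$ is the unique solution of
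\begin{equation}\label{E6}
K_t\,(\circ d\Omega_t)+(\circ d\Omega_t)\,K_t=\SE_t^T(\circ dC_t)-(\circ dC_t)^T\SE_t .
\end{equation}
For every other left-invariant loss, no optimal selection is a semimartingale.
\end{theorem}

If $W$ has eigenvalues $w_i$ and orthonormal eigenvectors $e_i$, then \eqref{E5} is Wahba's loss $\frac12\sum_iw_i|Re_i-Se_i|^2$. The condition on $W$ says that $w_i+w_j>0$ for $i\ne j$.

\begin{proof}
For a symmetric matrix $K$ and the rotation $R$ of angle $\theta$ about a unit vector $v$,
\begin{equation}\label{E7}
\tr\big(K(I-R)\big)=(1-\cos\theta)(\tr K-v^TKv).
\end{equation}
For the loss \eqref{E5}, every $F_\mu$ is affine in $R$. At a local minimizer $R_0$, the function $F_\mu(R_0R)-F_\mu(R_0)$ has the form \eqref{E7}. It is nonnegative for small $\theta$, hence for all $\theta$. So there is no trap and Theorem~\ref{T3} applies. Differentiating the critical point equation $K_t=K_t^T$ gives \eqref{E6}. In axis coordinates the left side of \eqref{E6} is multiplication by the Hessian $(\tr K_t)I-K_t$, which is invertible.

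Conversely, let $\ell$ have no trap. By the first step of Section~\ref{S5}, the functions $\ell(\cdot,S)$ span a finite-dimensional left-invariant space $\SF$, and each element of $\SF$ has a connected set of minimizers. Suppose that $\SF$ contains a copy of the harmonic polynomials of degree $j\ge2$. Let $\varphi$ correspond to $(x_1+ix_2)^j$ and put $f=\operatorname{Re}\varphi$. The generators $J_1,J_2,J_3$ of the left action satisfy
\[
J_3\varphi=\pm ij\varphi,\qquad J_1\varphi=\pm iJ_2\varphi,\qquad (J_1^2+J_2^2)\varphi=-j\varphi .
\]
At a minimizer of $f$ we have $f<0$ and $J_1f=J_2f=0$, so $J_1\varphi=J_2\varphi=0$. Therefore $J_1J_3f=J_2J_3f=0$, $J_3^2f>0$ and $(J_1^2+J_2^2)f>0$ there. The Hessian thus has rank at least two, and the set of minimizers lies locally in a smooth curve. Being compact and connected, this set is a point, an arc or a circle. But $f$ is invariant under a dihedral group of order $2j$, which acts freely. A finite group acting freely on a point, an arc or a circle is cyclic, so we have a contradiction.

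Thus $\SF$ consists of affine functions of $R$, and $\ell(R,I)=\tr(W(I-R))$ for some $W$. Since $I$ is the only minimizer, $W$ is symmetric, and \eqref{E7} gives the positivity condition. All other left-invariant losses have a trap, and Theorems~\ref{T1}(b) and~\ref{T2} apply to them. \qed
\end{proof}

\section{Proof of Theorem~\ref{T1}}\label{S3}

Without traps, non-uniqueness forces a tie between three points. This is a condition of codimension two, and the filter avoids it. A trap produces a tie between two separated regions, which has codimension one, and the filter crosses it.

\subsection{Variations of the filter}

Call a path $y$ \emph{irregular} if, for every rational $r\ge0$ and every $\lambda\in\RR^d\setminus\{0\}$, the quotient $\lambda\cdot(y_{r'}-y_r)/(r'-r)$ is unbounded as $r'\downarrow r$. Adding a smooth path preserves irregularity. Brownian paths are almost surely irregular: by Blumenthal's law, every vector is a limit point of $(y_{r'}-y_r)/\sqrt{r'-r}$.

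The next lemma is a pathwise statement of H\"ormander type. For related arguments see \cite{Oc} on the Zakai equation and \cite{FS} on roughness.

\begin{lemma}\label{L2}
Let $y$ be irregular and $0\le s<t$. Let $\SM_{s,t}$ be the space of measures $cp_t+\partial_up_t$, where $c\in\RR$ and $\dot u$ is smooth with compact support in $(s,t)$. Then $\SM_{s,t}$ annihilates no nonzero $f\in C(M)$.
\end{lemma}

\begin{proof}
Suppose that it annihilates $f$. For smooth $\varphi$ and $r\in(s,t)$ put $\Phi_\varphi(r)=p_r(\varphi v_r)=q_r(\varphi w_r)$. This is a $C^1$ function of $r$. We have $\Phi_1=p_t(f)=0$, and $\Phi_{h_i}=0$ by \eqref{E3}. The equations for $q$ and $w$ give
\[
\Phi_\varphi'(r)=q_r\big(w_rL\varphi+\Gamma(\varphi,w_r)\big)-\sum_iy^i_r\,\Phi_{\Gamma(h_i,\varphi)}(r),
\]
and the first term on the right is $C^1$. So if $\Phi_\varphi=0$, then
\[
\sum_i(y^i_{r'}-y^i_r)\,\Phi_{\Gamma(h_i,\varphi)}(r)=O(r'-r).
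\]
By irregularity each $\Phi_{\Gamma(h_i,\varphi)}$ vanishes at rational times, hence everywhere. Thus $\Phi_\varphi=0$ for all $\varphi\in V$. Since $V$ is dense and $p_r>0$, we get $v_r=0$. Letting $r\uparrow t$ gives $f=0$. \qed
\end{proof}

\subsection{Triple ties are not hit}

\begin{lemma}\label{L3}
Let $f(\alpha,t,y)$ be a real function of a point $\alpha$ of a compact metric space, a time $t\in[\delta,T]$ and a path $y$ on $[0,T]$. Assume the following.
\begin{itemize}
\item For every smooth path $u$, both $f$ and $\partial_uf$ are continuous in $(\alpha,t,y)$. The derivative $\partial_uf$ is linear and $C^1$-continuous in $u$.
\item For every $y$ and every pair $e=(e_1,e_2)$ of smooth paths, $f(\alpha,t,y+\xi\cdot e)$ has bounded second derivatives in $\xi\in\RR^2$, and
\[
|f(\alpha,t,y+\xi\cdot e)-f(\alpha,t',y+\xi\cdot e)|\le C\big(|t-t'|+|y_t-y_{t'}|\big).
\]
Both bounds are uniform in $\alpha,t,t'$ and for bounded $\xi$.
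\end{itemize}
Then, for Wiener-almost every $y$, there is no $t$ at which $f(\cdot,t,y)$ has three minimizers $\alpha_j$ whose linear forms $u\mapsto\partial_uf(\alpha_j,t,y)$ are affinely independent.
\end{lemma}

\begin{proof}
We first recall that the graph of a Brownian path has zero two-dimensional Hausdorff measure. The argument is the classical one for the range (see \cite{MP}). Fix $\eps>0$, and call a dyadic interval $I$ \emph{small} if the graph over $I$ has squared diameter at most $\eps|I|$. By scaling and the zero-one law, each fixed time lies almost surely in infinitely many small intervals. Cover $[0,T]$ by the maximal small intervals of generations $j$ to $k$, and by the remaining intervals of generation $k$. The first family contributes at most $\eps(T+1)$ to the sum of squared diameters. By Cauchy--Schwarz, the second contributes at most $C\int_0^T\mathbb P(t\text{ is not yet covered})^{1/2}dt$ in expectation, and this tends to $0$ as $k\to\infty$. Let $j\to\infty$ and $\eps\to0$.

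Now take a pair $e$ from a countable $C^1$-dense family of smooth paths, a rational point $a\in\RR^2$ and a rational $r>0$. Let $\mathcal B$ be the set of paths $y$ such that, for some $t$ and some three minimizers $\alpha_j$, the convex hull of the vectors $\nabla_\xi f(\alpha_j,t,y+\xi\cdot e)|_{\xi=0}$ contains the disc of centre $a$ and radius $2r$. The set $\mathcal B$ is closed. Countably many such sets cover the event in the statement, so it suffices to show that $\mathcal B$ is null.

Fix a path $y$ whose graph has zero measure. Put
\[
Z=\{\xi:|\xi|\le1,\ y+\xi\cdot e\in\mathcal B\},\qquad Q(t,\xi)=\min_\alpha f(\alpha,t,y+\xi\cdot e)-a\cdot\xi .
\]
Let $\xi,\xi'\in Z$, with associated times $t,t'$. Taylor's formula at the three minimizers gives
\[
Q(t,\xi')\le Q(t,\xi)-2r|\xi'-\xi|+C|\xi'-\xi|^2 .
\]
Add the inequality obtained by exchanging $(t,\xi)$ and $(t',\xi')$. If $|\xi-\xi'|\le r/C$, we get
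\[
2r|\xi-\xi'|\le Q(t,\xi)-Q(t',\xi)+Q(t',\xi')-Q(t,\xi')\le2C\big(|t-t'|+|y_t-y_{t'}|\big).
\]
Each small piece of $Z$ is therefore a Lipschitz image of a subset of the graph of $y$. So $Z$ has zero area. By Fubini's theorem some translate $\mathcal B-\xi\cdot e$ is Wiener-null, and by the Cameron--Martin theorem so is $\mathcal B$. \qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{T1}(a).}
By \eqref{E2}, (F2) and (F3), the function $f(x,t,y)=F_{p^y_t}(x)$ satisfies the hypotheses of Lemma~\ref{L3} whenever $0<\delta<T$.

Suppose that $y$ is irregular and that $\SE(p_t)$ is not a single point. It is connected by Lemma~\ref{L1}(b), so it contains distinct points $x_0,x_1,x_2$. The three functions $\ell(x_j,\cdot)$ are not collinear. Otherwise one of them would be a convex combination of the other two, which is impossible at the point where it vanishes. So the functions $D_j=\ell(x_j,\cdot)-\ell(x_0,\cdot)$, $j=1,2$, are linearly independent, and $p_t(D_j)=0$. By Lemma~\ref{L2}, the forms $u\mapsto\partial_up_t(D_j)$ are linearly independent.

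By Lemma~\ref{L3} and (F1), almost surely this occurs at no time $t>0$. Finally, a unique minimizer of a continuous family of functions on a compact space varies continuously. \qed

\subsection{Separated ties are crossed}

We need approximate controllability with continuous dependence on a parameter. The proof adapts the saturation method of Duca and Nersesyan \cite{DN}, which is applied to the heat equation in \cite{DPU}.

\begin{lemma}\label{L4}
Let $\varphi\in C([0,1]\times M)$, let $\eps>0$, and let finitely many functions $f\in C(M)$ be given. There are $\tau>0$, paths $y^\theta$ on $[0,\tau]$ and numbers $c(\theta)>0$, both continuous in $\theta\in[0,1]$, such that
\[
\big|c(\theta)\,p_\tau^{y^\theta}(f)-\nu\big(e^{\varphi(\theta,\cdot)}f\big)\big|<\eps
\]
for these $f$, all $\theta$ and all initial laws $\nu$.
\end{lemma}

\begin{proof}
Each choice of $(\tau,y^\theta,c)$ defines an operator on $C([0,1]\times M)$. It maps $f$ to the function $(\theta,x)\mapsto c(\theta)p_\tau^{y^\theta}(f(\theta,\cdot))$, computed with $\nu=\delta_x$. By concatenation of paths these operators form a semigroup. So does their closure $\mathscr S$ in the strong operator topology, because composition is separately continuous.

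Let $\SK$ be the set of $\varphi$ such that multiplication by $e^{s\varphi}$ belongs to $\mathscr S$ for all $s\ge0$. It is a closed convex cone, and we must show that it is the whole space. Straight paths with $\tau\to0$ show that $a\psi\in\SK$ for all $a\in C([0,1])$ and $\psi\in E$.

Suppose that $\pm\varphi\in\SK$, where $\varphi$ is a finite sum of products $a(\theta)\psi(x)$ with $\psi$ smooth. Then $e^{-\varphi/\sqrt\tau}e^{\tau A}e^{\varphi/\sqrt\tau}\in\mathscr S$. By It\^o's formula and Girsanov's theorem, this operator maps $f$ to
\[
\widetilde\EE_x\Big[f(\theta,X_\tau)\exp\Big(\frac1{2\tau}\int_0^\tau\Gamma(\varphi,\varphi)(\theta,X_r)\,dr+O(\sqrt\tau)\Big)\Big].
\]
Under the new measure $X$ has an additional drift of size $O(\tau^{-1/2})$, so its displacement is still of order $\sqrt\tau$. The expression therefore converges uniformly to $e^{\Gamma(\varphi,\varphi)/2}f$ as $\tau\to0$. Applying this to multiples of $\varphi$ gives $\Gamma(\varphi,\varphi)\in\SK$.

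In particular every $\Gamma(\zeta_j,\zeta_j)$ lies in $\SK$. Their sum lies in $E$, so their negatives lie in $\SK$ too. If $\psi$ is smooth and $\pm a\psi\in\SK$, it follows that $\SK$ contains
\[
\lim_{s\to\infty}\Big(\Gamma\big(s\zeta_j\pm s^{-1}a\psi,\ s\zeta_j\pm s^{-1}a\psi\big)-s^2\Gamma(\zeta_j,\zeta_j)\Big)=\pm2a\,\Gamma(\zeta_j,\psi).
\]
Hence $\SK$ contains $C([0,1])\otimes V$, which is dense. \qed
\end{proof}

Given disjoint nonempty compact sets $U_1,U_2\subset M$, put
\[
g(\mu)=\min_{U_1}F_\mu-\min_{U_2}F_\mu,\qquad\gamma(\kappa)=\min_{U_2}F_\kappa-\max_{U_1}F_\kappa .
\]
The function $g$ is positively homogeneous and Lipschitz in total variation. For all signed measures,
\begin{equation}\label{E8}
g(\mu+\kappa)\le g(\mu)-\gamma(\kappa),\qquad g(\mu-\kappa)\ge g(\mu)+\gamma(\kappa).
\end{equation}

Let $N$ be an open cone of nonzero positive measures $\mu$ for which $\SE(\mu)$ lies in the interior of $U_1\cup U_2$. A \emph{switch} is an interval $[s,t]\subset(0,\infty)$ on which $\pi_r\in N$, with $g(\pi_s)g(\pi_t)<0$. Its \emph{margin} is the least of three positive numbers: $|g(\pi_s)|$, $|g(\pi_t)|$, and the infimum of $F_{\pi_r}(x)-\min F_{\pi_r}$ over $r\in[s,t]$ and $x\notin U_1\cup U_2$.

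\begin{lemma}\label{L5}
Suppose that $\gamma(\kappa)>0$ for some signed measure $\kappa$, and that $N$ contains a continuous arc at whose ends $g$ has strictly opposite signs. Then there is $\eta>0$ such that, almost surely, switches of margin greater than $\eta$ occur at arbitrarily late times.
\end{lemma}

\begin{proof}
\emph{Step 1: breaking a tie.} Let $y$ be irregular, let $s<t$, and suppose that $g(p_t)=0$. Let $\mathscr D$ be the closed convex hull of the functions $\ell(x',\cdot)-\ell(x,\cdot)$ with $x\in U_1$ and $x'\in U_2$. It is compact in $C(M)$, and $0\notin\mathscr D$ by the hypothesis on $\gamma$.

By Lemma~\ref{L2}, the space $\SM_{s,t}$ defines a Hausdorff weak topology on $C(M)$. Separating $0$ from $\mathscr D$ in this topology gives $\kappa=cp_t+\partial_up_t\in\SM_{s,t}$ with $\gamma(\kappa)>0$. Now $e^{\eps c}p_t^{y+\eps u}=p_t+\eps\kappa+O(\eps^2)$. By \eqref{E8}, $g(p_t^{y+\eps u})$ has the sign of $-\eps$ for small $\eps\ne0$. The path is unchanged before time $s$.

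\emph{Step 2: for every $\nu$, some path has a switch.} Begin with $y=0$ for one unit of time, so that $\pi_1$ has a positive density. After a slight smoothing by a heat kernel, the arc takes the form $e^{\varphi(\theta,\cdot)}\pi_1$ with $\varphi$ continuous. Lemma~\ref{L4} then gives a time $T$ and a continuous family of paths $y^\theta$ with $p_T^{y^\theta}\in N$, such that $g$ has opposite signs at $\theta=0$ and $\theta=1$.

These conditions survive uniformly small changes of the family. We may therefore take each $y^\theta$ to be a fixed irregular path plus a smooth one. By the intermediate value theorem, some irregular $y$ satisfies $p_T\in N$ and $g(p_T)=0$.

Choose $s\in(0,T)$ such that $p_r\in N$ on $[s,T]$. Step~1 gives two paths that agree with $y$ up to time $s$, whose filters stay in $N$ on $[s,T]$, and for which $g(p_T)$ has opposite signs. If $g(p_s)=0$, apply Step~1 on $(0,s)$ and add the same very small perturbation to both paths. Now $g(p_s)$ is nonzero and is the same for both. One of the two paths thus has a switch on $[s,T]$.

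\emph{Step 3: recurrence.} Consider the pairs $(\nu,y)$ having a switch of margin greater than $\eta$ before time $T$. They form an open set. By (F1), (F2) and Fatou's lemma, the probability of such a switch is lower semicontinuous in $\nu$. By Step~2 and the full support of Wiener measure, it is positive for each $\nu$ once $T$ and $1/\eta$ are large enough.

The space of initial laws is compact. So one pair $(T,\eta)$ gives a positive lower bound for all $\nu$. Restart the filter at the multiples of $T$ and apply the conditional Borel--Cantelli lemma. \qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{T1}(b).}
Take $\mu_0$ and $x_1$ from Lemma~\ref{L1}(a). Let $U_2$ be a compact neighbourhood of $\SE(\mu_0)\setminus\{x_1\}$ that avoids $x_1$. Let $U_1$ be a compact neighbourhood of $x_1$ so small that $\gamma(\delta_{x_1})>0$. Let $N$ consist of all $\mu$ such that $\SE(\mu)$ lies in the interior of $U_1\cup U_2$.

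We have $\mu_0\in N$ and $g(\mu_0)=0$. For small $|\theta|$ the measures $\mu_0+\theta\delta_{x_1}$ form an arc in $N$, and $g$ changes sign along it by \eqref{E8}. So Lemma~\ref{L5} applies.

Consider a curve whose excess risk is at most $\eta$ throughout a switch of margin greater than $\eta$. It stays in $U_1\cup U_2$, and it starts in one of these two sets and ends in the other. It cannot be continuous. \qed

\section{Proof of Theorem~\ref{T2}}\label{S4}

\subsection{A tie on which the observation noise acts}

Keep $\mu_0,x_1,U_1,U_2,N$ from the previous proof. We claim that there are $\mu_*\in N$ with $g(\mu_*)=0$, and a function $\psi=\pm h_i$, such that
\begin{equation}\label{E9}
F_{\psi\mu_*}(x')>F_{\psi\mu_*}(x)\quad\text{for all }x\in\SE(\mu_*)\cap U_1,\ x'\in\SE(\mu_*)\cap U_2 .
\end{equation}

Let $(z_j)$ be a dense sequence in $M$. For $w\in\prod_j[0,2^{-j}\eps]$ and $\lambda\in\RR^d$ with $|\lambda|<\eps$, consider the measures
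\[
e^{\lambda\cdot h}\Big(\mu_0+a\delta_{x_1}+\sum_jw_j\delta_{z_j}\Big).
\]
By \eqref{E8}, their value under $g$ decreases in $a$ at a rate bounded below. So for small $\eps$ it has a unique zero $a=a(w,\lambda)$. This zero is close to $0$, and it is Lipschitz for the $\ell^1$ norm. The corresponding measure $\mu(w,\lambda)$ is positive and lies in $N$.

The function $Q(w,\lambda)=\min F_{\mu(w,\lambda)}$ is also Lipschitz. Give the parameters the product of the uniform laws. By Fubini's theorem, all partial derivatives of $a$ and $Q$ exist at almost every point.

At such a point, let $x\in U_1$ and $x'\in U_2$ be any minimizers. Put $D=\ell(x',\cdot)-\ell(x,\cdot)$, so that $D(x_1)>0$. The nonnegative functions $F_{\mu(w,\lambda)}(x)-Q$ and $F_{\mu(w,\lambda)}(x')-Q$ vanish at this point, and hence so do their partial derivatives. Subtracting gives
\begin{align}
\mu(w,\lambda)(h_iD)&=-\partial_{\lambda_i}a\ e^{\lambda\cdot h(x_1)}D(x_1),\label{E10}\\
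e^{\lambda\cdot h(z_j)}D(z_j)&=-\partial_{w_j}a\ e^{\lambda\cdot h(x_1)}D(x_1).\label{E11}
\end{align}
If some $\partial_{\lambda_i}a$ is nonzero at one of these points, \eqref{E10} proves \eqref{E9}.

Otherwise $a$, being Lipschitz, does not depend on $\lambda$. Fix a typical $w$. By \eqref{E11} and the density of $(z_j)$, there is a single function $D_*\in C(M)$ with $D_*(x_1)=1$ and the following property. For almost every $\lambda$ there are $x_\lambda\in U_1$, $x'_\lambda\in U_2$ and $c_\lambda>0$ such that
\begin{equation}\label{E12}
\ell(x'_\lambda,\cdot)-\ell(x_\lambda,\cdot)=c_\lambda\,e^{-\lambda\cdot h}D_* .
\end{equation}
The closed span of these exponentials contains all polynomials in $h$. Since $h$ is injective, it equals $C(M)$. We show that \eqref{E12} is impossible for each of the three types.

\emph{Type (iii).} The closed span of the right sides of \eqref{E12} contains $C(M)D_*$, which is infinite-dimensional.

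\emph{Type (ii).} Let $m$ be the invariant probability measure. The integral of $\ell(x,\cdot)$ against $m$ does not depend on $x$. So $m(e^{-\lambda\cdot h}D_*)=0$ for almost every $\lambda$, which forces $D_*=0$.

\emph{Type (i).} All the pairs $(x_\lambda,x'_\lambda)$ have the same bisector $\mathcal Z=\{D_*=0\}$. This set has empty interior. Indeed, at an interior point off both cut loci, the two distances and their gradients would agree, giving $x_\lambda=x'_\lambda$.

We can therefore choose $d+1$ points outside $\mathcal Z$ whose images under $h$ are affinely independent. Evaluate \eqref{E12} at these points and take logarithms of ratios. This expresses $\lambda$ as a locally Lipschitz function of the pair $(x_\lambda,x'_\lambda)$.

Fix one of the pairs $(x,x')$ and a minimizing geodesic joining its points. Near the midpoint, $\mathcal Z$ is a smooth hypersurface orthogonal to the geodesic and disjoint from the cut locus of $x$. So there are $b_1,\dots,b_n\in\mathcal Z$ such that the functions $\rho(\cdot,b_j)$ form a chart near $x$. We have $\rho(x_\lambda,b_j)=\rho(x'_\lambda,b_j)$. Hence, for pairs near $(x,x')$, the point $x_\lambda$ is a Lipschitz function of $x'_\lambda$.

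Almost every point of a ball in $\RR^d$ thus lies in a countable union of Lipschitz images of subsets of $M$. This requires $d\le n$. But $h$ is a continuous injection of a closed $n$-manifold into $\RR^d$, so $d>n$ by invariance of domain. This contradiction completes the proof of \eqref{E9}.

\subsection{Absence of right limits}

Shrink $U_1$ and $U_2$ to compact neighbourhoods of the two parts of $\SE(\mu_*)$. By \eqref{E9} we can arrange that $\gamma(\psi\mu_*)>0$. Redefine $N$ with these sets, and add the open condition $\gamma(\psi\mu)>0$. By \eqref{E8}, $g$ changes sign along the arc $e^{\theta\psi}\mu_*$ at $\theta=0$. So Lemma~\ref{L5} gives arbitrarily late switches.

For rational $s>0$, let $\tau$ be the first time after $s$ at which $g(p_t)=0$. Every switch contains one of these countably many stopping times in its interior, and then $p_\tau\in N$. By \eqref{E2} and (F2),
\[
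p_t=e^{(Y_t-Y_\tau)\cdot h}p_\tau+O(t-\tau)\quad\text{in total variation, as }t\downarrow\tau .
\]
By (F1), the strong Markov property and Blumenthal's law, almost surely every vector is a limit point of $(Y_t-Y_\tau)/\sqrt{t-\tau}$. So for each choice of sign there are times $t\downarrow\tau$ with
\[
p_t=p_\tau\pm\sqrt{t-\tau}\,\psi p_\tau+o(\sqrt{t-\tau}).
\]
By \eqref{E8}, $\SE(\pi_t)\subset U_1$ along one sequence and $\SE(\pi_t)\subset U_2$ along the other. No optimal selection has a right limit at $\tau$.

\subsection{The squared distance has a trap}

Suppose that $\ell=\rho^2$ has no trap. We use Kuiper's technique of top-sets \cite{Ku}. For a nonempty compact set $K\subset M$, let $\SC_K$ be the closure in $C(K)$ of the functions $F_\mu+c$ with $\mu\ge0$ and $c\in\RR$. Call $K$ \emph{admissible} if all elements of $\SC_K$ have connected sublevel sets in $K$.

A decreasing intersection of compact connected sets is connected. Hence connectedness of sublevel sets passes to uniform limits, and $M$ is admissible by Lemma~\ref{L1}(b). If $K$ is admissible and $f\in\SC_K$, then the set $K'$ of minimizers of $f$ is admissible, because
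\[
K'\cap\{F_\mu\le c\}=\bigcap_{j\ge1}\{x\in K:F_\mu(x)+j(f(x)-\min f)\le c\}.
\]

Fix $a\in M$ and a point $b$ farthest from $a$. By the first variation formula, at least two minimizing geodesics join $a$ to $b$. The set of midpoints $K_0=\SE(\delta_a+\delta_b)$ is admissible, has at least two points, and avoids the cut locus of $a$. Through $\log_a$ we view $K_0$ as a subset of a sphere in $T_aM$. Differentiating $\rho^2(\cdot,z)$ at $z=a$ shows that $\SC_{K_0}$ contains all affine functions.

Among the admissible subsets of $K_0$ with at least two points, choose $K$ with affine hull of least dimension $k$. By minimality, every nonconstant affine function on this hull has a single minimizer on $K$. So $K$ contains the relative boundary of its convex hull. Since $K$ lies on a sphere, it is a whole round sphere of dimension $k-1$. It is connected, so $k\ge2$. The same argument shows that its only admissible subsets are points and $K$ itself.

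Let $f\in\SC_K$, and identify $K$ with $S^{k-1}$. Suppose that $f-\langle v,\cdot\rangle$ had a unique minimizer for every $v\in\RR^k$. This minimizer would be continuous in $v$, and close to $v/|v|$ for large $v$. That is impossible, since $S^{k-1}$ is not contractible. So some $f-\langle v,\cdot\rangle$ is constant, and $f$ is affine on $K$.

Let $x_\theta$ run along a great circle of $K$. For every $z\in M$, the function $\theta\mapsto\rho^2(x_\theta,z)$ is then a combination of $1,\cos\theta,\sin\theta$. Take $z=x_{\theta'}$ and use the symmetry of $\rho$. After rescaling the metric we get $\rho(x_\theta,x_{\theta'})=|e^{i\theta}-e^{i\theta'}|$. In particular $x_\theta$ has unit speed.

Put $z_t=\exp_{x_0}(t\dot x_0)$, and let $z=z_{t_c}$ be the cut point of $x_0$ on this geodesic. For $0<t<t_c$, the function $\rho^2(x_\theta,z_t)$ has value $t^2$, derivative $-2t$ and second derivative $2$ at $\theta=0$. Therefore
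\[
\rho(x_\theta,z_t)=|e^{i\theta}-(1+it)|\qquad\text{for all }\theta\text{ and }0\le t\le t_c .
\]
For $\theta$ in an open arc, $e^{i\theta}$ lies strictly between $1+it_c$ and another point $e^{i\theta'}$ of the circle. Then $x_\theta$ is an interior point of a minimizing geodesic from $z$ to $x_{\theta'}$, so $\rho^2(x_\theta,\cdot)$ is smooth near $z$. The function $\rho^2(x_0,\cdot)$ is a linear combination of three such functions, so it is smooth near $z$ too. But a squared distance is never smooth near a cut point. This contradiction ends the proof of Theorem~\ref{T2}. \qed

\section{Proof of Theorem~\ref{T3}}\label{S5}

If $\ell$ has a trap, Theorem~\ref{T2} applies. Assume that it has none, and let $m$ be the invariant probability measure.

\emph{Step 1: finite rank.} Put $\SF=\{F_{\varphi m}:\varphi\in C^\infty(M)\}$. This is an invariant vector space. Its elements are smooth, because translations can be moved onto $\varphi$. Its closure contains every $\ell(\cdot,z)$, so it separates points. Since $F_m$ is constant, each $f\in\SF$ differs by a constant from some $F_\mu$ with $\mu$ positive. So local minimizers of $f$ are global, and they form a connected set.

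The common kernel of the differentials of the elements of $\SF$ is an invariant distribution. It must be zero, since $\SF$ separates points. Thus finitely many elements of $\SF$ define an immersion, and a generic combination of them is a Morse function. Translating it, we obtain for each $x$ a function $k_x\in\SF$ with a nondegenerate minimum at $x$.

We now follow Kuiper's argument for tight immersions \cite{Ku}. Suppose that the first and second derivatives of $f\in\SF$ vanish at $x$. Then $x$ is a local, hence global, minimizer of $k_x+sf$ for every real $s$. So $f$ is constant. Consequently
\begin{equation}\label{E13}
\dim\SF\le1+n(n+3)/2 .
\end{equation}
It follows that $\SF$ is the span of the functions $\ell(\cdot,z)$. The map $z\mapsto\ell(\cdot,z)\in\SF$ is equivariant, hence smooth. So $\ell$ is smooth.

\emph{Step 2: degenerate minima have codimension two.} Let $\SF_0$ be $\SF$ modulo constants. Let $\Sigma\subset\SF_0$ be the closed set of functions having a degenerate global minimizer. Evaluation identifies $M$ with an orbit of a compact linear group, which is a real algebraic set. So $\Sigma$ is semialgebraic.

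Suppose that $\Sigma$ has codimension at most one. By semialgebraic choice and stratification \cite{BCR}, it contains a piece of smooth hypersurface $S$ on which a degenerate minimizer $x(f)$ can be chosen smoothly. Fix $f\in S$, work in a chart around $x=x(f)$, and take $w\ne0$ in the kernel of $D^2f(x)$. Differentiating $Df(x(f))=0$ along $\dot f\in T_fS$ gives
\begin{equation}\label{E14}
D^2f(x)(\dot x,\cdot)+D\dot f(x)=0 .
\end{equation}
Hence $D\dot f(x)w=0$. This linear condition is nontrivial by Step~1, so it defines $T_fS$.

In particular $-k_x\in T_fS$. For this direction, \eqref{E14} puts $\dot x$ in the kernel of $D^2f(x)$. The third derivative of $f$ vanishes on that kernel, because $x$ is a minimizer. Along a curve $f_s$ in $S$ with initial velocity $-k_x$, we therefore have
\[
D^2f_s(x(f_s))(w,w)=-s\,D^2k_x(x)(w,w)+o(s).
\]
This is negative for small $s>0$, although $x(f_s)$ is a minimizer. So $\Sigma$ is a finite union of submanifolds of codimension at least two.

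\emph{Step 3: the filter avoids $\Sigma$.} Let $a_t\in\SF_0$ be the class of $F_{\pi_t}$. For irregular $y$ and $t>0$, we claim that $u\mapsto\partial_ua_t$ is onto $\SF_0$. Indeed, let a linear form $\Lambda$ vanish on its range, and put $f(z)=\Lambda(\ell(\cdot,z))$. Then $\SM_{0,t}$ annihilates $f-\pi_t(f)$, so $f$ is constant by Lemma~\ref{L2}. Since $m(f)=\Lambda(F_m)=0$, we get $f=0$ and $\Lambda=0$.

Cover $\Sigma$ by countably many pieces. On each piece, let two smooth functions $\chi_1,\chi_2$ on $\SF_0$ vanish with independent differentials. Apply Lemma~\ref{L3} to the three functions $0$, $\chi_1(a_t)$ and $\chi_2(a_t)$. It shows that, almost surely, $a_t\notin\Sigma$ for all $t>0$. Thus $H_t$ is positive definite.

\emph{Step 4: the equation.} Off $\Sigma$, minimizers are isolated, hence unique. By the implicit function theorem they depend smoothly on the function. So $\SE_t$ is a smooth function of the finite-dimensional semimartingale $F_{p_t}$. The Zakai equation reads
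\[
\circ dp_t(f)=p_t(Af)\,dt+\sum_ip_t(h_if)\circ dY_t^i .
\]
Applying the Stratonovich chain rule to $p_t[d_1\ell(\SE_t,\cdot)]=0$ gives \eqref{E4}. \qed

\section{Examples}\label{S6}

\emph{Attitude estimation from two vectors.} Consider \eqref{E1} on $SO(3)$ with isotropic noise and any smooth drift $b$, as in Theorem~3 of \cite{ABG}. Let $a_1,a_2\in\RR^3$ be linearly independent. Let $h(R)$ be any invertible linear image of $(R^Ta_1,R^Ta_2)$, so that the covariance of the measurement noise is arbitrary. We check (H), taking for the $\zeta_j$ the six components of $(R^Ta_1,R^Ta_2)$.

The sum $\sum_j\Gamma(\zeta_j,\zeta_j)$ is invariant under right translations, hence constant. The space $V$ is a sum of finite-dimensional right-invariant spaces. It is therefore stable under projection onto the eigenspaces of the Laplacian $\Delta$, whose eigenvalues are $-l(l+1)$.

Let $\psi\in V$ have degree $l\ge1$. The product $\zeta_j\psi$ has components of degrees $l-1$, $l$ and $l+1$. Up to a positive factor,
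\[
\Gamma(\zeta_j,\psi)=\Delta(\zeta_j\psi)-\zeta_j\Delta\psi-\psi\Delta\zeta_j .
\]
This multiplies the three components by $2l+2$, $2$ and $-2l$, none of which is zero. Hence $\zeta_j\psi\in V$. So $V$ contains all polynomials in $h$, and it is dense.

\emph{An arbitrary elliptic signal.} Give $M$ the metric for which $\Gamma(\varphi,\psi)=\langle\nabla\varphi,\nabla\psi\rangle$. Take a Nash embedding and wrap each coordinate around a large circle. This gives an isometric embedding $\iota$ with $|\iota|$ constant. Let the $\zeta_j$ be the monomials in $\iota$ of degree at most three. Then (H) holds whenever $1,h_1,\dots,h_d$ is a basis of a space containing the $\zeta_j$ and $\sum_j\Gamma(\zeta_j,\zeta_j)$. Indeed,
\[
n\,\psi\varphi=\sum_i\Gamma(\iota_i\psi,\iota_i\varphi)-|\iota|^2\,\Gamma(\psi,\varphi).
\]
Taking $\psi$ quadratic shows by induction that $V$ contains all polynomials in $\iota$.

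\emph{Injectivity alone is not enough.} A Brownian phase on the circle, observed through $(\cos,\sin)$, satisfies (H). The loss $1-\cos(x-z)$ has no trap, so its optimal estimator is continuous. Now take two independent copies of this model, and on the torus use the loss
\[
\ell(x,z)=9-\big(2+\cos(x_1-z_1)\big)\big(2+\cos(x_2-z_2)\big).
\]
Here $\dim\SF=9$, so $\ell$ has a trap by \eqref{E13}. Yet the posterior is a product measure, and the optimal estimator is the pair of the two continuous estimators. Thus Theorem~\ref{T1}(b) fails if (H) is replaced by injectivity of $h$.

\section{Conclusion}\label{S7}

For an elliptic signal on a compact manifold and under Condition~(H), the continuity of the optimal estimator depends only on the loss. The Riemannian Fr\'echet mean of the posterior cannot be followed by an SDE for all time. On $SO(3)$, the left-invariant losses for which the optimal estimator can be so followed are exactly those of Wahba's type.

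These results leave intact the local equation of \cite{ABG} for a stopped signal. They do not quantify how rare switches become in small noise. Degenerate signal noise, noncompact groups such as $SE(3)$, and observations at fixed discrete times are not covered here.

\end{document}
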